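# Double Threshold Relaying Is Within a Sharp Factor 6/5 of the Optimal Age of Information in Resource-Constrained Two-Hop Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gu, Wang, Chen, Li and Vucetic proposed double threshold relaying (DTR) for a half-duplex relay with memoryless erasure links, a generate-at-will source and a limit on its forwarding rate. Their evidence that DTR is nearly age-optimal is numerical. We determine its worst-case loss in their model. For all link reliabilities and all forwarding budgets, the best feasible DTR policy has an average age of information (AoI) at most 6/5 times the minimum over all causal policies. No smaller constant is valid. The proof rests on a lower bound that controls what a relay can gain by matching the number of transmission attempts to the age gain of a packet. We also obtain a closed-form lower bound on the optimal AoI, and the exact AoI of DTR in the range where the original analysis is approximate. Finally, with no forwarding constraint and a weak second hop, we construct a policy that beats every DTR policy by an unbounded number of slots.

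**Index Terms:** Age of information, half-duplex relay, threshold policy, lower bound, approximation ratio.

## I. Introduction

A remote monitor can act only on the last measurement that reached it. The age of information (AoI) is the time since that measurement was taken [2]. When updates pass through a half-duplex relay, each failed transmission to the monitor forces a choice. The relay can repeat a packet that is growing old, or it can stop transmitting while it fetches a new one. A limit on the relay's energy adds the question of when to transmit at all.

### A. Background

On a single link, threshold rules are often exactly optimal. Sun et al. [3] characterized optimal waiting between updates. Ceran et al. [4] showed that, with standard retransmissions and a transmission budget, an optimal policy randomizes between adjacent thresholds. Gong et al. [5] proved that two thresholds minimize a weighted sum of age and energy when a new sample costs energy but no time. For general service times, Li et al. [6] obtained state-dependent preemption rules.

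For two hops, Arafa and Ulukus [7] solved an energy harvesting problem with error-free links. Feng et al. [8] computed the AoI of a relay that never retransmits and of one that always does. Scheduling several sources through a relay was studied in [9], [10].

The closest work is that of Gu et al. [1], whose model we use. They formulated the relay's problem as a constrained Markov decision process (CMDP) and introduced the DTR policy. This policy forwards a packet only if it is young enough and would reduce the destination's age by enough. They analyzed DTR through a Markov chain, exactly for some thresholds and approximately for the others. In their numerical examples it is close to the CMDP optimum.

### B. Motivation and Contributions

Numerical comparisons cover finitely many channels and budgets, and we know of no previous guarantee for DTR against the optimal policy. This leaves two questions. *By how much can any policy improve on DTR? Does the improvement vanish when one slot is small compared with the age?* Our contributions are as follows.

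- We give the exact average AoI of every DTR policy, and a closed-form lower bound for every feasible policy.
- We prove that the worst-case ratio between the best feasible DTR policy and the optimum is exactly 6/5. No policy, however complex, can remove more than one sixth of the AoI of optimized DTR.
- We show that, without a forwarding constraint, the additive gap is unbounded and the relative gap can persist as the AoI tends to infinity.

Decomposing the accumulated age by deliveries is standard [2], [3], and second-moment lower bounds were used for approximation guarantees in [11]. The main new step is to bound the same policy in two ways. In the first bound, adapting the number of attempts to the age gain appears as a covariance. The second bound charges the policy for the variance that this covariance requires. Our extremal example uses the rounding effect familiar from [4].

### C. Organization

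Section II describes the model and Section III states the theorems. Sections IV–VI prove them, with the proofs of the lemmas deferred to the appendices. Section VII evaluates the formulas, and Section VIII concludes.

***Notation:*** We write $x_+=\max\{x,0\}$. Geometric random variables take values in $\{1,2,\dots\}$.

## II. System Model and Problem Formulation

### A. System Description

A source reaches a destination only through a relay that stores one packet. In each slot the relay either receives or forwards. A receiving slot replaces the stored packet by a fresh one with probability $p\in(0,1]$. A forwarding slot succeeds with probability $q\in(0,1]$. Outcomes are independent across slots, and the relay learns each outcome at the end of the slot.

### B. Age of Information

The state is $(k,d)$, where $k$ is the relay's age and $d$ is the age gain. The destination's age is $k+d$, and $D_t$ denotes its value in slot $t$. The initial state is $(2,0)$.

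A successful reception leads to $(1,k+d)$. A successful forwarding leads to $(k+1,0)$, and is called a *delivery* if $d>0$. A failure leads to $(k+1,d)$. Hence a packet received in slot $t$ has gain $D_t$ until it is delivered or replaced.

### C. Optimization Problem Formulation

A policy $\theta$ may be randomized and may depend on the whole past. Its average AoI is
$$\Delta(\theta)=\limsup_{T\to\infty}\frac1T\,\mathbb E\sum_{t=1}^T D_t .$$
Its forwarding rate $\eta(\theta)$ is the upper limit of the expected fraction of forwarding slots. Given $\eta_C\in(0,1]$, the policy is *feasible* if $\eta(\theta)\le\eta_C$. Let $\Delta^*$ be the infimum of $\Delta(\theta)$ over feasible policies.

The DTR policy with integer thresholds $\delta_1\ge1$ and $\delta_2\ge2$ forwards exactly when $k\le\delta_1$ and $d\ge\delta_2$. Let $\Delta^*_{\rm DTR}$ be the infimum of $\Delta(\theta)$ over feasible DTR policies.

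Throughout, we use
$$a=1/p,\qquad b=1/q,\qquad c=a+b,\qquad u=b-1,\qquad \xi=c-\tfrac32 .$$
For $F$ geometric with parameter $q$ and $n\ge1$, put
$$\sigma_n=\Pr\{F\le n\}=1-(1-q)^n,\qquad z_n=\mathbb E[F\mid F\le n],\qquad A_n=a/\sigma_n .$$
Allowing $n$ attempts per packet costs $\rho_n=A_n-a$ extra receiving slots per delivery. It also adds $\zeta_n=z_n-1$ to the mean age of a delivered packet. Since $b=\sigma_nz_n+(1-\sigma_n)(n+b)$, and since $\Pr\{F=j\}$ is nonincreasing in $j$,
$$\rho_n=\frac{a(u-\zeta_n)}{n},\qquad 0\le\zeta_n\le\min\Big\{u,\frac{n-1}{2}\Big\}. \tag{1}$$

## III. Main Results

### A. Exact DTR Performance and a Universal Lower Bound

**Theorem 1.** *For a DTR policy, write $n=\delta_1$ and define, for $j\ge1$,*
$$\omega_j=\begin{cases}1,& j\le n\text{ and }j<\delta_2,\\ (1-q)^{j-1},&\delta_2\le j\le n,\\ \sigma_n,& n<j<\delta_2,\\ 0,&\text{otherwise.}\end{cases}$$
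*Then*
$$\Delta=b+\frac a{\sigma_n}+\frac{\sum_j j\,\omega_j}{a+\sum_j\omega_j},\qquad \eta=\frac{b\,\sigma_n}{a+\sum_j\omega_j}. \tag{2}$$

The forwarding rate, and the AoI for $\delta_1\le\delta_2-1$, were obtained in [1, Theorems 4 and 5]. For larger $\delta_1$, (2) replaces the approximation given there. The two schemes of [8] correspond to $\delta_2=2$ with $\delta_1=1$ and $\delta_1\to\infty$, up to a half-slot difference in convention.

**Theorem 2.** *Let $V=c^2-c-2a$, $m_0=\max\{c,\,b/\eta_C\}$ and*
$$B(m)=\frac{m+3}{2}+\frac{V}{2m}.$$
*Then $\Delta^*\ge B(m_0)$. Equality holds if $q=1$ and $m_0-a$ is an integer.*

### B. Worst-Case Loss of the DTR Policy

**Theorem 3.** *For all $p,q,\eta_C\in(0,1]$,*
$$\Delta^*_{\rm DTR}\le\tfrac65\,\Delta^* .$$
*The ratio $\Delta^*_{\rm DTR}/\Delta^*$ tends to $6/5$ when $p=q=1$ and $\eta_C\uparrow\frac12$.*

In this extremal example, the loss comes from the integrality of $\delta_2$. DTR also loses for a second reason: every packet that it forwards gets the same attempt limit.

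Define the *growing-limit* policy $\theta_{\rm GL}$ as follows. After a delivery, the relay receives until it obtains a packet. It forwards the $i$th packet obtained since that delivery up to $\lceil i/p\rceil$ times. If all these attempts fail, it returns to receiving.

**Theorem 4.** *There is an absolute constant $K_0$ such that, for $\eta_C=1$ and $q\le p$,*
$$\Delta^*_{\rm DTR}\ge\frac1q+\sqrt{\frac{2}{pq}}-\frac1p,\qquad \Delta(\theta_{\rm GL})\le\frac1q+\sqrt{\frac{\pi}{2pq}}+\frac{K_0}{p}.$$

**Remark 1.** Since $\sqrt2-\sqrt{\pi/2}>0.16$, the additive gap is unbounded as $q\to0$ with $p$ fixed. If instead $q/p$ is a small enough constant and $p\to0$, then $\Delta^*\to\infty$ while the ratio stays bounded away from one. Time-sharing among DTR policies does not help here, because it only averages their AoI values. The worst-case ratio for such time-sharing therefore lies in $(1,6/5]$. We do not determine its value.

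## IV. Proof of Theorem 1: Exact Analysis of DTR

A *cycle* consists of the slots after one delivery, up to and including the next. Let $Z$ be the relay's age in a delivering slot. Under DTR, successive values of $Z$ are independent, each with the law of $F$ given $F\le n$. The process regenerates whenever $Z=1$, so long-run averages are ratios of mean cycle quantities.

A cycle begins with destination age $Z+1$. Packets received in its first $J=(\delta_2-Z-1)_+$ slots have gain below $\delta_2$ and are not forwarded. Every later packet gets up to $n$ attempts. On average, the cycle thus contains $A_n$ further receiving slots and $b$ forwarding slots. Its mean length $M$ and the forwarding rate are
$$M=C_n+\mathbb EJ,\qquad \eta=b/M,\qquad\text{where }C_n=A_n+b. \tag{3}$$

The gain of the delivered packet equals the cycle length plus the previous value of $Z$ minus the new one. Its mean is therefore $M$. We now sum the destination's age over three kinds of slots.

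- A forwarding slot is the delivering slot with probability $q$, independently of the past. The mean age in the delivering slot is $M+z_n$. The forwarding slots therefore contribute $b(M+z_n)$.
- A receiving slot yields, with probability $p$, a packet whose gain is the age in that slot. Each forwarded packet is delivered with probability $\sigma_n$, independently of its gain, so the gains of these packets have expected sum $M/\sigma_n$. The receiving slots after the first $J$ therefore contribute $A_nM$.
- The first $J$ slots have ages $Z+1,\dots,\delta_2-1$.

Adding the contributions gives
$$\Delta=C_n+\frac1M\Big(bz_n+\mathbb E\sum_{j=Z+1}^{\delta_2-1}j\Big). \tag{4}$$
Finally, $\omega_j/\sigma_n=b\Pr\{Z=j\}+\Pr\{Z<j<\delta_2\}$. Hence $\sigma_nM=a+\sum_j\omega_j$, and the bracket in (4) equals $\sum_jj\omega_j/\sigma_n$. This proves (2). ∎

## V. Proof of Theorems 2 and 3: Lower Bound and Sharp Ratio

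We first record two facts about $B$. We have $V=(c-2)^2+(c-2)+2u\in[0,c^2]$, so $B$ is increasing and at least $5/2$ on $[c,\infty)$. Also,
$$mB(m)=cm+b+\tfrac12(m-c)(m-c+3). \tag{5}$$

The next lemma contains the two bounds that hold for an arbitrary policy. It is proved in Appendix A.

**Lemma 1.** *For every feasible policy with finite average AoI $\Delta$, there is a finite $m\ge m_0$ with the following property. Suppose that $\rho,\zeta\ge0$ and $\tau_n\in[0,1]$ satisfy*
$$\rho_n\ge\tau_n\rho,\qquad \zeta_n\ge(1-\tau_n)\zeta\qquad\text{for all }n\ge1. \tag{6}$$
*Then there are $w\in[0,1]$, $v\ge0$ and a real $\chi$ with $\chi^2\le w(1-w)v$ such that, with $h=(1-w)\rho$,*
$$m\Delta\ge mB(m)+h\xi+\tfrac12h^2+wb\zeta+\rho\chi, \tag{7}$$
$$m\Delta\ge\tfrac12m(m+3)+\tfrac12v+wm\zeta-\zeta\chi. \tag{8}$$

Here $m$ and $v$ are the mean and variance of the gain of a delivered packet. The number $\chi$ is the covariance of that gain with $\tau_n$, where $n$ is the number of attempts the packet was allowed.

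### A. Proof of Theorem 2

Taking $\rho=\zeta=0$ in (7) gives $\Delta\ge B(m)\ge B(m_0)$.

If $q=1$ and $m_0-a$ is an integer, take $\delta_2=m_0-a+1$. By (2), this DTR policy has rate $1/m_0\le\eta_C$ and AoI $c+\delta_2(\delta_2-1)/(2m_0)$. By (5), this equals $B(m_0)$. ∎

### B. Proof of Theorem 3

Fix a feasible policy with finite AoI $\Delta$, and take $m$ from Lemma 1. By (3), every DTR policy with $M\ge m$ is feasible. Define
$$P_n=\rho_n\xi+\tfrac12\rho_n^2+(m-a)\zeta_n,\qquad P=\inf_{n\ge1}P_n .$$
We use three further lemmas, all proved in Appendix B. The first bounds the AoI of DTR, including the cost of rounding $\delta_2$.

**Lemma 2.** *If $m\le8/3$, then $\Delta^*_{\rm DTR}\le\frac65B(m)$. If $m\ge8/3$, then*
$$m\Delta^*_{\rm DTR}\le mB(m)+\tfrac m2+P. \tag{9}$$

Since $\Delta\ge B(m)\ge5/2$, Lemma 2 gives $\Delta^*_{\rm DTR}\le\frac65\Delta$ when $m\le8/3$ or $P=0$. Assume from now on that $m\ge8/3$ and $P>0$. Define $\rho,\zeta>0$ by
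$$\rho\xi+\tfrac12\rho^2=(m-a)\zeta=P, \tag{10}$$
and put
$$\tau_n=\min\{1,\rho_n/\rho\},\qquad s=\zeta/\rho,\qquad \gamma=(\rho-a/2)_+ .$$

**Lemma 3.** *Condition (6) holds, and $u-\zeta\ge(s\gamma^2+\gamma)/(2a)$.*

**Lemma 4.** *For every $w\in[0,1]$,*
$$Q:=m(m-2)-w(1-w)\big[5\rho^2+(5\rho-\zeta)^2\big]-w\zeta(8m-10c)\ \ge\ 0 .$$

Apply Lemma 1 with these $\rho$, $\zeta$ and $\tau_n$. By (10),
$$h\xi+\tfrac12h^2=(1-w)P-\tfrac12w(1-w)\rho^2,\qquad wb\zeta=wP-w(m-c)\zeta .$$
Since $\chi^2\le w(1-w)v$, completing the square in $\sqrt v$ gives
$$\tfrac1{10}v+\big(\rho-\tfrac15\zeta\big)\chi\ge-\tfrac1{10}w(1-w)(5\rho-\zeta)^2 .$$
Adding one fifth of (8) to (7) therefore yields
$$\tfrac65m\Delta\ \ge\ mB(m)+\tfrac m2+P+\tfrac1{10}Q\ \ge\ m\Delta^*_{\rm DTR},$$
where the last step uses Lemma 4 and (9). Taking the infimum over feasible policies proves the upper bound.

For sharpness, let $p=q=1$ and $\eta_C=1/(2+\varepsilon)$ with $0<\varepsilon<1$. By (2), a DTR policy has $\eta=1/\delta_2$ and $\Delta=(\delta_2+3)/2$. Feasibility forces $\delta_2\ge3$, so $\Delta^*_{\rm DTR}=3$.

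Now consider a policy that, after each delivery, receives for two slots with probability $\varepsilon$ and for one slot otherwise, and then forwards. Its rate is $\eta_C$ and its AoI is $(5+4\varepsilon)/(2+\varepsilon)$. This tends to $5/2$ as $\varepsilon\to0$, so the ratio tends to $6/5$. ∎

## VI. Proof of Theorem 4: A Growing Attempt Limit

### A. Lower Bound for DTR

The sum in (4) is at least $J^2/2$, so its mean is at least $(M-C_n)^2/2$. Hence
$$\Delta\ge\frac{M^2+C_n^2+2bz_n}{2M}\ge\sqrt{C_n^2+2bz_n}.$$
Every point mass of $Z$ is at most $q/\sigma_n$. Thus $Z$ stochastically dominates a uniform variable on $[0,b\sigma_n]$, and $z_n\ge b\sigma_n/2$. It follows that
$$\Delta^2\ge b^2+2ab/\sigma_n+b^2\sigma_n\ge b^2+2b\sqrt{2ab}.$$
The inequality $\sqrt{1+2x}\ge1+x-x^2/2$ for $x\ge0$ now gives $\Delta\ge b+\sqrt{2ab}-a$.

### B. Upper Bound for the Growing-Limit Policy

Put $n_i=\lceil ai\rceil$ and $\varepsilon=a/b\le1$. All implied constants below are absolute.

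Successive values of $Z$ are again independent and identically distributed, so the accounting of Section IV applies. Let $g_i$ be the gain of the $i$th packet of a cycle. The forwarding slots contribute $b(M+\mathbb EZ)$, and the receiving slots contribute $a\,\mathbb E\sum_ig_i$. Since $M\ge b$,
$$\Delta(\theta_{\rm GL})\le b+\frac1b\Big(b\,\mathbb EZ+a\,\mathbb E\sum_ig_i\Big). \tag{11}$$

The $i$th packet exists with probability
$$r_i=(1-q)^{n_1+\dots+n_{i-1}}\le e^{-\varepsilon(i-1)^2/2}.$$
Given that it exists, its mean gain is $\mathbb EZ+ia+n_1+\dots+n_{i-1}$. Also, $b\,\mathbb EZ\le\sum_ir_in_i(n_i+1)/2$.

With $j=i-1$, both $n_i(n_i+1)/2$ and $a(ia+n_1+\dots+n_{i-1})$ equal $a^2j^2/2+O(a^2(j+1))$. Comparison with integrals gives
$$\sum_{j\ge0}j^2e^{-\varepsilon j^2/2}\le\sqrt{\tfrac\pi2}\,\varepsilon^{-3/2}+O(\varepsilon^{-1}),\qquad \sum_{j\ge0}(j+1)e^{-\varepsilon j^2/2}=O(\varepsilon^{-1}),$$
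and $\sum_ir_i=O(\varepsilon^{-1/2})$.

These estimates give $\mathbb EZ=O(\sqrt{ab})$, and hence $a\,\mathbb EZ\sum_ir_i=O(ab)$. The bracket in (11) is therefore at most $b\sqrt{\pi ab/2}+O(ab)$, which proves the claim. ∎

## VII. Numerical Results

The table evaluates Theorems 1 and 2 at $p=0.6$, $q=0.7$ and the three budgets used in [1]. No simulation is involved. In each row, the listed DTR policy is certified to be within about 6% of the optimum without solving the CMDP.

| $\eta_C$ | $(\delta_1,\delta_2)$ | Forwarding rate | AoI of DTR | Lower bound $B(m_0)$ | Ratio |
|---|---|---|---|---|---|
| 0.25 | (3, 5) | 0.246 | 4.895 | 4.633 | 1.057 |
| 0.45 | (2, 2) | 0.438 | 3.799 | 3.584 | 1.060 |
| 0.65 | (4, 2) | 0.460 | 3.750 | 3.557 | 1.054 |

## VIII. Conclusions

In the two-hop model of [1], the worst-case ratio of optimized DTR to the minimum average AoI is exactly 6/5. The ratio is approached on perfect links, where a deterministic threshold cannot use the whole budget. A separate loss arises from the fixed attempt limit. Without a forwarding constraint, that loss is unbounded in slots as the second hop weakens. The exact worst-case ratio for time-sharing among DTR policies remains open.

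## Appendix A: Proof of Lemma 1

**Planned attempts.** Fix a horizon $T$ and let $S=\mathbb E\sum_{t\le T}D_t$, so that $S=O(T)$. Call a forwarding slot *useful* if $d>0$.

Number the packets received by slot $T$, and let $g_i$ be the gain of packet $i$. Generate the outcomes of useful slots from independent copies $F_i$ of $F$, so that packet $i$ succeeds at its $F_i$th attempt.

Let $n_i$ be the number of attempts that the policy would make on packet $i$ by slot $T$ if all of them failed. The existence of packet $i$ and the pair $(g_i,n_i)$ are determined by randomness other than $F_i$. The packet is delivered by slot $T$ exactly when $F_i\le n_i$. In that case the relay's age $k_i$ in the delivering slot is at least $F_i$.

Let $N$ be the expected number of deliveries, which is positive for large $T$. Define a probability law for a pair $(g,n)$ by
$$\langle f\rangle=\frac1N\,\mathbb E\sum_{i\text{ delivered}}f(g_i,n_i)=\frac1N\,\mathbb E\sum_{i:\,n_i\ge1}\sigma_{n_i}f(g_i,n_i).$$
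By the same independence, $\mathbb E\sum_{i\text{ delivered}}k_if(g_i,n_i)\ge N\langle z_nf\rangle$ whenever $f\ge0$.

**Proof of (8).** Telescoping $\binom{D_t}{2}$ gives the pathwise identity
$$\sum_{t\le T}D_t=\sum_{i\text{ delivered}}\Big[\tfrac12g_i(g_i+1)+g_ik_i\Big]+\binom{D_{T+1}}2-1 .$$
Since $D_{T+1}\ge2$, this implies $\mathbb ED_{T+1}=O(\sqrt T)$ and
$$S\ge N\big\langle\tfrac12g(g+3)+g\zeta_n\big\rangle. \tag{12}$$

Each delivery lowers the age by its gain, so $N\langle g\rangle=T+2-\mathbb ED_{T+1}=T+o(T)$. By (12), $N\langle g^2\rangle=O(T)$. Hence $\langle g\rangle\le\langle g^2\rangle/\langle g\rangle$ is bounded, and so are $T/N$ and $\langle g^2\rangle$.

Choose a sequence of horizons along which $T/N\to m$. Along it, $\langle g\rangle\to m$ and $\limsup S/N\le m\Delta$. The expected number of useful slots is $bN$, and that of receiving slots is at least $aN$. Thus $m\ge c$, and feasibility gives $m\ge b/\eta_C$.

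Now let $\rho,\zeta,\tau_n$ satisfy (6). Pass to a further subsequence along which, under the law $\langle\cdot\rangle$,
$$\langle1-\tau_n\rangle\to w,\qquad \operatorname{Var}(g)\to v,\qquad \operatorname{Cov}(g,\tau_n)\to\chi .$$
Since $0\le\tau_n\le1$, the Cauchy–Schwarz inequality gives $\chi^2\le w(1-w)v$. Inserting (6) into (12), dividing by $N$ and passing to the limit proves (8).

**Proof of (7).** A useful slot is a delivery with probability $q$, independently of the past. The useful slots therefore contribute at least $bN\langle g+1+\zeta_n\rangle$ to $S$.

In all other slots, whose expected number is $T-bN$, write
$$D_t=x+(D_t-x)_+-(x-D_t)_+,$$
where $x$ is any real number. Over the receiving slots, the positive parts have expected sum
$$a\,\mathbb E\sum_i(g_i-x)_+\ge N\langle A_n(g-x)_+\rangle\ge N\langle(a+\tau_n\rho)(g-x)\rangle .$$

The deliveries split the horizon into at most $N+1$ runs on average. Within a run, the ages are distinct integers that are at least 2. By convexity, the negative parts in one run sum to at most
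$$\sum_{j\ge2}(x-j)_+\le\int_{3/2}^\infty(x-r)_+\,dr\le\tfrac12\big(x-\tfrac32\big)^2 .$$

Collecting the terms, dividing by $N$ and passing to the limit gives
$$m\Delta\ge b(m+1+w\zeta)+x(m-b)+(a+h)(m-x)+\rho\chi-\tfrac12\big(x-\tfrac32\big)^2 .$$
Setting $x=m-\xi-h$ and using (5) gives (7). ∎

## Appendix B: Proofs of Lemmas 2–4

### A. Proof of Lemma 2

Fix $\delta_1=n$ and put $y=\mathbb EJ=M-C_n$. The sum in (4) equals $J\delta_2-J(J+1)/2$, and $\delta_2\le y+1+z_n$. By Jensen's inequality, its mean is at most $y(y+1)/2+yz_n$. Hence the AoI of this DTR policy is at most
$$U_n(M)=\frac{M+3}2+\zeta_n+\frac{V_n}{2M},\qquad V_n=C_n^2-C_n-2z_nA_n .$$
Expanding gives
$$V_n=A_n(A_n-1)+b(b-1)+2A_n(b-z_n),\qquad V_n-V=2\rho_n\xi+\rho_n^2-2\zeta_nA_n .$$
In particular $0\le V_n\le C_n^2$, so $U_n$ is increasing on $[C_n,\infty)$.

By (3), $M=C_n$ when $\delta_2=2$. As $\delta_2$ increases, $M$ grows without bound in steps of at most one. Choose the least $\delta_2$ with $M\ge m$, and call the resulting feasible policy $\theta_n$.

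**Case 1: $m\ge8/3$.** If $C_n\le m$, then $m\le M\le m+1$. Using $A_n\ge a$,
$$m\Delta(\theta_n)\le\tfrac12m(m+4)+m\zeta_n+\tfrac12V_n\le mB(m)+\tfrac m2+P_n .$$
If $C_n>m$, then $\delta_2=2$, and (4) gives $m\Delta(\theta_n)\le mC_n+bz_n$. By (5), the right side equals
$$mB(m)+\rho_n\xi+\tfrac12\rho_n^2+b\zeta_n+\tfrac12(C_n-m)\big(3-(C_n-m)\big).$$
The last term is at most $9/8\le m/2$, and $b\le m-a$. So the same bound holds. Taking the infimum over $n$ proves (9).

**Case 2: $m\le8/3$.** Take $n=1$. Write $c=2+\beta$ and $u=r\beta$, where $0\le\beta\le2/3$ and $0\le r\le1$. Then $\zeta_1=0$ and
$$\rho_1=au=r\beta\big(1+(1-r)\beta\big)\le\beta .$$
Thus $C_1\le M\le m+1$, and $\Delta(\theta_1)\le U_1(m+1)$. The inequality $U_1(m+1)\le\frac65B(m)$ is equivalent to
$$5\rho_1(2\beta+1+\rho_1)\le(m-2)(m+1)+(1+6/m)V .$$

The right side is at least $\beta(\beta+3)+\frac{13}4(\beta^2+\beta+2r\beta)$. It therefore suffices to show that
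$$5r\big(1+(1-r)\beta\big)(3\beta+1)\le\tfrac{17}4\beta+\tfrac{25}4+\tfrac{13}2r .$$
The left side is convex in $\beta$ and the right side is affine, so only the endpoints need checking. At $\beta=0$ the inequality is immediate. At $\beta=2/3$ it reads $10r^2-\frac{37}2r+\frac{109}{12}\ge0$, which holds because the discriminant is negative. ∎

### B. Proof of Lemma 3

The first part of (6) holds by definition, and the second is trivial if $\tau_n=1$. If $\tau_n<1$, then $\rho_n\xi+\rho_n^2/2\le\tau_nP$. Since $P_n\ge P$, we get $(m-a)\zeta_n\ge(1-\tau_n)P$. This proves (6).

Put $\kappa=as$. Condition (6) gives $s\rho_n+\zeta_n\ge\zeta$, which by (1) is
$$\frac{\kappa u}{n}+\Big(1-\frac\kappa n\Big)\zeta_n\ge\zeta. \tag{13}$$
Letting $n\to\infty$ shows that $u\ge\zeta$. This settles the case $\gamma=0$.

If $\gamma>0$, let $x=\zeta+\kappa/2=\kappa+s\gamma$ and $n=\lceil x\rceil$. Then $n>\kappa$, so we may replace $\zeta_n$ by $(n-1)/2$ in (13). This gives
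$$2\kappa u\ge2n\zeta-(n-\kappa)(n-1)=x^2+x-\kappa+(n-x)(x+1-n)\ge x^2+x-\kappa .$$
Subtracting $2\kappa\zeta$ leaves $2as(u-\zeta)\ge s^2\gamma^2+s\gamma$, as required. ∎

### C. Proof of Lemma 4

By (10),
$$m=a+(\xi+\rho/2)/s. \tag{14}$$

Suppose first that $s\ge9$. Then $\rho\le\zeta\le u\le c$, so (14) gives $m-a\le c/6$. Hence $\zeta\le b\le m-a\le c/6$, and $10c-8m\ge2c/3\ge\zeta$. Also $5\rho^2+(5\rho-\zeta)^2\le\zeta^2$, because $s\ge3$. Together these give $Q\ge0$.

Now let $s\le9$, and put $\lambda=5.6-\min\{s,1\}$. Then $\lambda^2\ge5+(5-s)^2$. Moreover, $m\ge8/3$ implies $m(m-2)\ge(m-\frac43)^2$. Therefore
$$Q\ge\big(m-\tfrac43\big)^2+w^2\lambda^2\rho^2-w\lambda^2\rho^2-ws\rho(8m-10c)\ge w\rho\,\Gamma,$$
where
$$\Gamma=2\lambda\big(m-\tfrac43\big)-\lambda^2\rho-s(8m-10c).$$
It remains to show that $\Gamma\ge0$.

Substitute (14), $c=\xi+\frac32$ and $\xi=a-\frac12+s\rho+(u-\zeta)$. This gives
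$$\Gamma=H(a-1)+L+G(u-\zeta)-K\rho,$$
with coefficients that depend only on $s$:
$$G=\frac{2\lambda}s-8+10s>0,\qquad H=G+2\lambda-8s,$$
$$K=\lambda^2-\frac\lambda s+4-sG,\qquad L=H-\frac G2+15s-\frac{8\lambda}3 .$$

Use Lemma 3 and $\rho\le a/2+\gamma$, and minimize over $\gamma\ge0$. The result is
$$G(u-\zeta)-K\rho\ge-\varphi(a),\qquad \varphi(a)=\frac{aK_+}2+\frac{(aK_+-G/2)_+^2}{2asG}.$$
Both $\varphi'(a)$ and $\varphi(1)$ are at most
$$\psi=\frac{K_+}2+\frac{K_+^2}{2sG}.$$
Since $a\ge1$, it suffices to verify that $H\ge\psi$ and $L\ge\varphi(1)$.

**Case 1: $0<s\le1$.** Here
$$sG=11.2-10s+10s^2\ge8.7,\qquad H=\frac{11.2}s+1.2,$$
$$K=25.16-1.2s-9s^2-\frac{5.6}s,\qquad L=\frac{5.6}s+\frac{38s}3-\frac{131}{15}.$$
The inequality $9s^2\ge12s-4$ and the arithmetic–geometric mean inequality give
$$K\le29.16-13.2s-\frac{5.6}s<12,\qquad K-\frac G2\le34.16-18.2s-\frac{11.2}s<5.7,\qquad L>8.1 .$$
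Hence $\varphi(1)\le6+5.7^2/17.4<7.9<L$.

If $s\le0.85$, then $\psi\le6+144/17.4<14.3<H$.

If $0.85\le s\le1$, the displayed upper bound on $K$ is decreasing in $s$, so $K<11.4$. Also $sG>9.9$. Hence $\psi\le5.7+11.4^2/19.8<12.3<H$.

**Case 2: $1\le s\le9$.** Here
$$sG=9.2-8s+10s^2\ge11.2,\qquad H=\frac{9.2}s+2s+1.2>9.7,$$
$$K=15.96-\frac{4.6}s+8s-10s^2\le9.36,\qquad L=\frac{4.6}s+12s-\frac{106}{15}>9.5 .$$
The bound on $H$ follows from the arithmetic–geometric mean inequality. The other three follow from monotonicity for $s\ge1$. Thus
$$\varphi(1)\le\psi\le4.68+9.36^2/22.4<8.6,$$
which is less than both $H$ and $L$. ∎
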